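# Every Doubling Is Paid For: What Loops and Closed Forms Buy at High Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer over two-step walks doubles the distance a network can search, and a closed form over all walks covers every distance at once. Both facts assume that a layer can single out one witness among $n$. We ask how deep a network must be when its attention is too warm to do so. Suppose that attention is spread over at least $N=n^{\Omega(1)}$ vertices and that a layer amplifies differences by at most $K$, with $2\le K\le n^{o(1)}$. We prove that, from anonymous initial states, deciding reachability with a constant margin takes $(1+o(1))(\log_2N)^2/(2\log_2K)$ layers. The lower bound is unconditional. It holds at every width and arity and for every family of witnesses, including walks of every length. One channel of looped triangle attention attains it, so below the critical temperature a closed form saves nothing, even in the leading constant. For networks that can name their vertices, we compress depth into few rounds of parallel computation. Under the one-versus-two-cycles conjecture, this raises the lower bound for connectivity from $\Omega(\log n)$ to $\Omega(\log^2n/\log K)$ layers for Transformers of width $n^{o(1)}$ whose logits range over at most $\gamma\ln n$, for any $\gamma<1$.

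## 1 Introduction

Two laws govern search with higher-order layers, and they have been stated separately. Mohsenvand [1] describes a layer by the witnesses it sums over. His depth law says that layers over two-step walks double their reach with each layer. His size law says that a sum over $n$ candidates detects a single witness only if the scores are separated by $\ln n$. His propagator escapes the first law by summing over walks of every length with one matrix inverse.

A network with fixed weights eventually violates the size law, because its scores stay bounded as $n$ grows. It need not fail at that point. A witness that receives weight $1/n$ still leaves a trace, and further loops can amplify it. How many loops does search then take, and does the closed form still help?

The known arguments give only a logarithm. The depth law asks for $\log_2n$ layers. Sensitivity bounds for soft attention [2–4] ask for about $\log_Kn$ layers to amplify a trace of size $1/n$. Neither excludes doing both jobs in the same layers, or letting one propagator find the path and amplifying its answer once.

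We show that the two costs multiply (Table 1). Every doubling of the reach has its own price in amplification. A closed form can make several doublings in one layer, but it pays for each. We determine the prices to leading order.

**Table 1 | Layers needed for search on $n$ vertices.** The last two rows assume the one-versus-two-cycles conjecture and width $n^{o(1)}$. Throughout, $\lg=\log_2$.

| Network | Layers | Source |
|---|---|---|
| Two-step walks, unrestricted weights | $\lg n+O(1)$ | [1] |
| Propagator, exact gates | $1$ | [1] |
| Best anonymous $N$-diffuse network of gain $K$ | $(1+o(1))\lg^2N/(2\lg K)$ | Corollary 1 |
| Anonymous propagators with fixed weights | $\Omega(\log^2n)$ | Proposition 1, Theorem 1 |
| Transformer | $\Omega(\log n)$ | [5] |
| Transformer of gain $K$, logit range $\gamma\ln n$, $\gamma<1$ | $\Omega(\log^2n/\log K)$ | Corollary 2 |

## 2 Diffuse layers and their gain

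A network keeps a state $z_q\in\mathbb R^W$ for each $a$-tuple $q$ of vertices. Pair states have $a=2$. All norms and Lipschitz constants refer to the maximum norm.

A head gives each $q$ a countable nonempty family $F_q$ of witnesses, each a finite sequence of vertices. A witness $w$ has a score $s_w$ and a value $\phi_w$ with $\|\phi_w\|\le V$. Both are Lipschitz functions of $z[q,w]$, the list of states of all $a$-tuples drawn from the entries of $q$ and $w$. With $Z=\sum_we^{s_w}<\infty$ and $p_w=e^{s_w}/Z$, the head returns

$$\sum_wp_w\phi_w\quad\text{(average)}\qquad\text{or}\qquad\ln Z\quad\text{(free energy)}.\tag{1}$$

The count and OR read-outs of [1] are functions of the free energy. A layer concatenates its heads into $y_q$ and sets $z_q\leftarrow f(z_q,y_q)$.

Two numbers describe a layer. Define the sensitivity of a witness as $\lambda_w=\mathrm{Lip}(\phi_w)+2V\,\mathrm{Lip}(s_w)$ in an average and $\lambda_w=\mathrm{Lip}(s_w)$ in a free energy. A layer is *$N$-diffuse with gain $K$* if, for some $\kappa$,

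$$\sum_{w\supseteq A}p_w\lambda_w\le\kappa N^{-|A|},\qquad\mathrm{Lip}(f)\max(1,\kappa)\le K.\tag{2}$$

The first inequality must hold on every input graph, for every head and query $q$, and for every set $A$ of at most $\lg n$ vertices outside $q$. For empty $A$ it is the usual Lipschitz bound on attention. For other $A$ it says that no few vertices hold much of the weight, a weighted form of the spread condition from combinatorics [6,7]. The *total gain* $\Gamma$ is the product of the gains of the layers.

Warm layers are diffuse, even when their witnesses are arbitrarily long. The propagator of [1] forms positive matrices $S$ and $\tilde G$ and, for a constant $t_0<1$, computes

$$G_{uv}=\frac{t_0\tilde G_{uv}}{\max(\sum_k\tilde G_{uk},\,t_0)},\qquad X=S(I-G)^{-1}.\tag{3}$$

**Proposition 1 (Warm layers are diffuse).** *(i) A head over all sequences of a fixed length $b$, with scores in an interval of length $B$, satisfies the first inequality of (2) with $N=ne^{-B}/b$ and $\kappa=\max_w\lambda_w$.*

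*(ii) Let the entries of $S$ lie within a factor $e^{B/2}$ of one another, and likewise those of $\tilde G$. Then two layers of total gain $O(1+B)$ compute $\ln X$ from $\ln S$ and $\ln\tilde G$, and both are $N$-diffuse with $N=(1-t_0)^2ne^{-B}/\lg n$.*

*(iii) With weights independent of $n$, the triangle attention, OR join and propagator blocks of [1] each consist of at most two $\Omega(n/\log n)$-diffuse layers of gain $O(1)$.*

The range $B$ plays the part of inverse temperature times margin in the size law. In (ii) it is the range of the log-weight $\ln(S_{uk}\tilde G_{kv})$ of a two-step walk.

## 3 Searching at high temperature

We first consider networks that cannot name vertices, as the depth law does. A network is *anonymous* if three conditions hold:

- Each initial state lies in $[0,1]^W$ and depends only on the equalities, edges and markers within its tuple.
- Membership of $w$ in $F_q$, and the functions $s_w$ and $\phi_w$, depend only on the length and equality pattern of $(q,w)$.
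- Each layer applies the same $f$ at every tuple.

Let $a\ge2$, and mark a start $c$ and a goal $g$. The output is a fixed coordinate of the final state at $(c,g,\dots,g)$. The network *reaches* $D$ if, on every directed acyclic graph with $n$ vertices, the output is at least $1$ when a path of at most $D$ edges leads from $c$ to $g$, and at most $0$ when $g$ is unreachable. Write

$$\nu=\lg N,\qquad\Phi=\sum_{i=1}^{J}\max(\nu-i,0).$$

**Theorem 1 (Gain law).** *(i) Let an anonymous network of $L\ge1$ layers, all $N$-diffuse, reach $2^J$, where $2^{J+1}+2\le n$. Then for every $1\le j\le J$,*

$$\Gamma\binom{L+j-1}{j}\ \ge\ \prod_{i=1}^{j}\frac{N}{2^{i+1}}.\tag{4}$$

*If every witness is a single vertex, the binomial coefficient can be replaced by $\binom Lj$.*

*(ii) Let $1\le N\le n$, $K>1$ and $B=\ln(n/N)$. Start from $z_{uv}=1$ if $u=v$ or $u\to v$, and from $0$ otherwise. The layer*

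$$y_{uv}=\frac1{2+4B}\,\frac{\sum_kz_{uk}z_{kv}\,e^{Bz_{uk}z_{kv}}}{\sum_ke^{Bz_{uk}z_{kv}}},\qquad z_{uv}\leftarrow\min\big(1,K\max(z_{uv},y_{uv})\big)\tag{5}$$

*is $N$-diffuse with gain $K$. For an absolute constant $C$ and $1\le J\le\lceil\lg n\rceil$, looping it $L$ times reaches $2^J$ as soon as*

$$L\lg K\ \ge\ \min(J\nu,\ \Phi+\nu)+(J+1)(\lg K+C\lg\lg n).$$

Inequality (4) contains a form of each earlier law. The witness of a two-step walk is its middle vertex, and $\binom LJ$ vanishes unless $L\ge J$, which is the doubling limit. Setting $L=j=1$ and $N=ne^{-B}$ gives $B+\ln(4\Gamma)\ge\ln n$, a size law in which gain can stand in for score range.

The inequality also bounds what a closed form adds. Two-step walks distribute $j$ doublings among $L$ layers without repetition. Longer witnesses may distribute them with repetition. The right side is the same for both, and it dominates.

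**Corollary 1 (The least depth).** *Fix $\varepsilon>0$. Let $n^\varepsilon\le N\le n$, $2\le K\le n^{o(1)}$, $J\ge1$ and $2^{J+1}+2\le n$. Among anonymous networks whose layers are $N$-diffuse with gain $K$, the least depth that reaches $2^J$ is $(1+o(1))\,\Phi/\lg K$. The least depth that reaches every distance is*

$$(1+o(1))\,\frac{\lg^2N}{2\lg K}.\tag{6}$$

Below the critical range the closed form therefore saves nothing to leading order. Let $B=\gamma\ln n$ with $\gamma<1$. By Proposition 1(ii) and the same estimate, a stack of propagator blocks, each of total gain $K$, needs $(1-o(1))(1-\gamma)^2\lg^2n/(2\lg K)$ blocks. Layer (5), which is triangle attention on one unnormalised channel, needs no more. This regime ends where the size law is met: at $\gamma=1$ and $K=2$, layer (5) needs only $O(\log n\log\log n)$ loops.

A logarithmic loop schedule does not transfer to all sizes. Looped blocks in [1] are run $\lceil\lg n\rceil+2$ times. For a fixed anonymous block of gain $K$, (4) then gives $j\le\lg K+o(1)$ for each fixed $j$ such that $2^j$ is reached. On large enough graphs the block reaches no power of two above $K$.

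The choice of margin matters little for (6). A gap $\Delta$ between positive and negative outputs multiplies the right side of (4) by $\Delta$, so the lower bound in (6) survives any polynomially small margin. With $O(\log n)$ fixed blocks of the kinds in Proposition 1(iii), the margin over all distances is at most $n^{-(1/2-o(1))\lg n}$.

## 4 What names change

Names remove the symmetry behind Theorem 1, but warm networks remain shallow in another sense. We measure it in rounds of massively parallel computation (MPC; Methods).

A *named network* reads $n$ words of $O(\log n)$ bits, one per index. The initial state of a tuple is any function of its indices and their words, and scores, values and updates may depend on the indices. Each head averages over all sequences of a fixed length $b$, with $a$ and $b$ constant. On all arguments, scores lie in an interval of length $B$, and states and values are bounded by a polynomial in $n$. The width $W$ includes the head outputs. Gains are at least $1$ and are computed with $\kappa=\max\mathrm{Lip}(\phi_w)+2V\max\mathrm{Lip}(s_w)$.

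Unmasked Transformers have $(a,b)=(1,1)$, 2-simplicial attention has $(1,2)$, and pair layers have $(2,1)$.

**Theorem 2 (Warm depth compresses).** *Fix $\varepsilon>0$. Let a named network have $We^{aB}\le n^{1-\varepsilon}$, with $L$ and $\log\Gamma$ both at most $n^{o(1)}$. A randomised MPC protocol with polynomially many machines, each of memory $n^{1-\varepsilon/2}$, computes all final states to within $1/n$, with probability at least $1-1/n$, in*

$$O\Big(1+\frac{\log\Gamma}{\log n}\Big)\ \text{rounds.}$$

The simulation of Sanford, Hsu and Telgarsky [5] takes $O(L)$ rounds. At constant gain, Theorem 2 saves a factor of $\log n$, and their lower bound rises by that factor.

**Corollary 2.** *Assume the one-versus-two-cycles conjecture. A named network with $We^{aB}\le n^{1-\varepsilon}$ and gain $K\ge2$ per layer needs $\Omega(\log^2n/\log K)$ layers to decide connectivity with a constant margin. Named networks that repeat a fixed OR join or propagator block need $\Omega(\log^2n)$ repetitions.*

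For Transformers of width $n^{o(1)}$, this covers the range $B=\gamma\ln n$ for every $\gamma<1$.

## 5 Discussion

The witness family decides the depth of search only when attention can concentrate or the gain is large. Otherwise depth is set by the total gain, and two-step walks use that gain as efficiently as any family. Later doublings are cheaper because a longer path has more usable middle vertices, which produces the factor $1/2$ in (6).

Several ingredients come from earlier work. The dispersion of bounded softmax and its repair by logarithmic scaling are known [1–4]. Merrill and Sabharwal [8] solve connectivity with fixed weights and logarithmic depth using hard attention, which lies outside our warm regime, as does the zero-temperature attention of [9]. Di Giovanni et al. [10] trade weight norm against depth in message-passing networks. Lichter, Ponomarenko and Schweitzer [11] compare long walks with two-step walks when gain is unrestricted. Karchmer and Wigderson [12] prove a $\log^2n$ depth bound for connectivity in monotone circuits, whereas our networks need not be monotone.

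Our hard graphs encode parity as connectivity [13], with a movable twist as in Cai, Fürer and Immerman [14]. Layer (5) is a form of repeated squaring [15]. Theorem 2 combines parareal iteration [16], whose multilevel relatives have been applied to Transformers [17], with sampled control variates [18] and round compression by vertex sampling [19]. To our knowledge, the gain law across witness families, its sharp constant and the round bound of Theorem 2 are new.

The results have limits. They are asymptotic, so they do not conflict with the transfer from 49 to 250 vertices reported in [1]. A spanning tree contains every vertex, so (2) gives no direct bound for the Kirchhoff layer. With names, the lower bound is conditional and its constant is undetermined.

## Methods

**Conventions.** We take $n\ge4$. Normalisation over channels has a fixed positive constant in its denominator, so it is bounded and Lipschitz. A map defined on a box is extended by clipping its arguments. No experiments were run, and the proofs have not been machine-checked.

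**Parallel computation.** We use the MPC model of [5]. In each round a machine computes an arbitrary function of its memory, then sends and receives at most as many words as its memory holds. The one-versus-two-cycles conjecture, as stated there, concerns protocols with polynomially many machines of memory $O(n^\delta)$, for fixed $\delta<1$. It says that they need $\Omega(\log n)$ rounds to distinguish one $n$-cycle from two $n/2$-cycles.

## A Proofs

### A perturbation bound

**Lemma 1.** *Consider two systems of scores and values on one family, with $Z\ge\tilde Z$. Their averages differ by at most $\sum_wp_w(\|\phi_w-\tilde\phi_w\|+2V|s_w-\tilde s_w|)$, and their free energies by at most $\sum_wp_w|s_w-\tilde s_w|$. In particular, if the states read by $w$ differ by at most $d_w$, the output of a head changes by at most $\sum_wp_w\lambda_wd_w$.*

*Proof.* Since $Z\ge\tilde Z$,
$$p_w-\tilde p_w\le p_w(1-e^{\tilde s_w-s_w})\le p_w|s_w-\tilde s_w|.$$
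Hence $\sum_w|p_w-\tilde p_w|=2\sum_w(p_w-\tilde p_w)_+\le2\sum_wp_w|s_w-\tilde s_w|$. The averages differ by $\sum_wp_w(\phi_w-\tilde\phi_w)+\sum_w(p_w-\tilde p_w)\tilde\phi_w$, which gives the first claim. By Jensen's inequality,
$$0\le\ln(Z/\tilde Z)=-\ln\sum_wp_we^{\tilde s_w-s_w}\le\sum_wp_w|s_w-\tilde s_w|.\qquad\square$$

### Theorem 1 (gain law)

**Part (i).** *Ladders.* Let $D=2^J$. For $\omega\in\mathbb Z_2^D$, the ladder $\omega$ has two vertices $(l,0)$ and $(l,1)$ at each level $l=0,\dots,D$, and edges $(l-1,\sigma)\to(l,\sigma+\omega_l)$. The remaining vertices are isolated. Mark $c=(0,0)$ and $g=(D,0)$. The goal is reachable, in $D$ steps, exactly when $\sum_l\omega_l=0$.

Write $1_l$ for the $l$th unit vector. For $0<l<D$, exchanging the two vertices of level $l$ is an isomorphism of marked graphs from $\omega$ to $\omega+1_l+1_{l+1}$. Anonymous networks commute with such isomorphisms.

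*Gaps.* The cuts of a tuple $q$ are $0$, $D$ and the levels of its ladder vertices. A gap of $q$ is an interval $(x,x']$ between consecutive cuts, of length $x'-x$. For $0\le j\le J$, let $e_j(\ell)$ be the maximum of
$$\|z_q(\omega)-z_q(\omega+1_l)\|$$
after $\ell$ layers, over all $\omega$, all $q$, and all $l$ in a gap of $q$ of length at least $2^j$. It is non-increasing in $j$.

An initial state depends on $\omega_l$ only if its tuple meets both levels $l-1$ and $l$. So $e_0(0)\le1$, and $e_j(0)=0$ for $j\ge1$. The tuple $(c,g,\dots,g)$ has the single gap $(0,D]$, and any flip changes the answer. So $e_j(L)\ge1$ for all $j\le J$.

*Matching the witnesses.* Fix a layer $\ell$, of gain $K_\ell$, and one of its heads. Fix a tuple $q$ and a gap $(x,x']$ of length at least $2^j$. Abbreviate $e_i=e_i(\ell-1)$.

For $x\le r<x'$, let $\tau_r$ exchange the two vertices at each of the levels $x+1,\dots,r$. It fixes $q$ and maps the ladder $\omega+1_{x+1}$ to $\omega+1_{r+1}$. All flips within the gap thus have the same effect on $z_q$, and it suffices to compare $\omega$ with $\omega'=\omega+1_{x+1}$.

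The levels of a witness $w$ divide $(x,x']$ into pieces. Let $(r,r']$ be the first longest piece, put $\mathrm{len}(w)=r'-r$, and define $\pi w=\tau_rw$. The map $\pi$ preserves levels and equality patterns. It is therefore an involution of $F_q$ that preserves $\mathrm{len}$, the score and value functions, and $\lambda_w$. Applying $\tau_r$ gives
$$z[q,\pi w](\omega')=z[q,w](\omega+1_{r+1}).$$
Every tuple drawn from $q$ and $w$ has a gap containing $(r,r']$. Hence the states read by $w$ on $\omega$ and by $\pi w$ on $\omega'$ differ by at most

$$d_w=\begin{cases}e_j&\text{if }\mathrm{len}(w)\ge2^j,\\ e_{i-1}&\text{if }2^{i-1}\le\mathrm{len}(w)<2^i,\quad1\le i\le j.\end{cases}\tag{7}$$

*Short pieces are rare.* Suppose $\mathrm{len}(w)<2^i$ with $1\le i\le j$. Then $w$ has a level in each of the disjoint windows
$$I_i=(x,\ x+2^i),\qquad I_h=[x+2^{h-1},\ x+2^h)\quad(i<h\le j),$$
since a window without one would leave a piece of length at least $2^i$. Window $I_h$ holds at most $2^{h+1}$ vertices, none of them in $q$. Summing (2) over the choices of one vertex from each window gives, on either ladder,

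$$\sum_{\mathrm{len}(w)<2^i}p_w\lambda_w\le\kappa\prod_{h=i}^j\frac{2^{h+1}}N.\tag{8}$$

*The recursion.* Apply Lemma 1 to the matched witnesses. Because $\pi$ preserves $\mathrm{len}$, (8) applies whichever ladder has the larger $Z$. Combining (7), (8) and the case $A=\emptyset$ of (2), and then applying $f$, gives
$$e_j(\ell)\le K_\ell\Big(e_j+\sum_{i=1}^je_{i-1}\prod_{h=i}^j\frac{2^{h+1}}N\Big).$$
Put $u_j(\ell)=e_j(\ell)\prod_{h=1}^j(N/2^{h+1})$. The recursion becomes
$$u_j(\ell)\le K_\ell\sum_{i=0}^ju_i(\ell-1),\qquad u_0(0)\le1,\qquad u_j(0)=0\quad(j\ge1).$$
So $u_j(L)$ is at most $\Gamma$ times the coefficient of $t^j$ in $(1-t)^{-L}$. With $e_j(L)\ge1$, this is (4).

A single vertex leaves a piece of length at least $2^{j-1}$, so for such witnesses only $i=j$ occurs in (7). Then $u_j(\ell)\le K_\ell(u_j(\ell-1)+u_{j-1}(\ell-1))$, and $(1+t)^L$ replaces $(1-t)^{-L}$. $\square$

**Part (ii).** States stay in $[0,1]$, where $z_{uk}z_{kv}$ is 2-Lipschitz. With $\alpha=1/(2+4B)$ we have $V=\alpha$ and $\lambda_k\le2\alpha+4B\alpha=1$. Also $p_k\le e^B/n=1/N$ and $\mathrm{Lip}(f)\le K$. So (2) holds with $\kappa=1$.

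States never decrease. Unreachable pairs stay at $0$, because for each $k$ one of $(u,k)$ and $(k,v)$ is also unreachable.

*One stage.* Suppose $z_{uv}=1$ at all distances up to $R$, and let $M\ge1$ be an integer. A pair at distance $d$, with $R<d\le2R-M+1$, has $2R-d+1\ge M$ vertices on a shortest path that are within $R$ of both ends. Hence
$$Y=\sum_kz_{uk}z_{kv}e^{Bz_{uk}z_{kv}}\ge Me^B.$$
The inequality $e^t\le1+te^t$ gives $Z\le n+BY$, so $y_{uv}\ge\alpha/(B+N/M)$. Each loop multiplies a positive state by at least $K$ until it reaches $1$. The radius therefore grows from $R$ to $2R-M+1$ within

$$\max\Big(1,\ \big\lceil\log_K\big((2+4B)(B+N/M)\big)\big\rceil\Big)\tag{9}$$

loops.

*Two analyses of the same layer.* With $M=1$, the radius reaches $2^J$ after $J$ stages. Since $B\le\ln n$, the number of loops times $\lg K$ is at most $J\nu+J(\lg K+O(\lg\lg n))$.

Alternatively, let $R_0=1$, $M_i=\lfloor R_i/(J+1)\rfloor+1$ and $R_{i+1}=2R_i-M_i+1$. For $i\le J+1$,
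$$R_i\ge2^i\Big(1-\frac1{2(J+1)}\Big)^i\ge2^{i-1}.$$
So $R_{J+1}\ge2^J$ and $N/M_i\le2(J+1)N/2^i$. Summing (9) over $i=0,\dots,J$ bounds the number of loops times $\lg K$ by $\nu+\Phi+(J+1)(\lg K+O(\lg\lg n))$. $\square$

### Corollary 1

Let $j=\min(J,\lfloor\nu\rfloor)$. Then $\Phi=\sum_{i\le j}(\nu-i)\ge j(\nu-1)/2=\Omega(J\log n)$.

For the lower bound we may assume $L\le\lg^2n$. Taking logarithms in (4) gives
$$L\lg K\ge\lg\Gamma\ge\Phi-j-j\lg(L+j)=(1-o(1))\Phi.$$
For the upper bound,
$$\min(J\nu,\Phi+\nu)\le\Phi+\min(J^2,\nu)\le\Phi+J\sqrt\nu,$$
and the other terms in Theorem 1(ii) are $o(J\log n)$.

For (6), use $J=\lfloor\lg n\rfloor-2$ in the lower bound and $J=\lceil\lg n\rceil$ in the upper. Both give $\Phi=\nu^2/2+O(\nu)$. $\square$

### Theorem 2 (warm depth compresses)

The protocol repeatedly runs the whole network on a sample of witnesses and corrects it with the previous run. The next lemma shows that the sampling error of the correction is proportional to the error of the previous run.

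**Lemma 2.** *Let $H(z)$ be one coordinate of one head at one query. Let $H^*(z)$ be the same softmax average restricted to $m$ independent uniform witnesses. For fixed states $z,\tilde z$ and $0<\eta\le1/2$,*
$$|(H^*-H)(z)-(H^*-H)(\tilde z)|\le6\eta\kappa\|z-\tilde z\|$$
*except with probability at most $10\exp(-m\eta^2/(11e^B))$.*

*Proof.* Let $\sigma$ and $\delta$ be the largest differences of scores and of values, and put $d=\delta+2V\sigma\le\kappa\|z-\tilde z\|$. Define $\rho_w=|F_q|\,p_w$ and $\psi_w=\rho_w(\phi_w-H(z))$, and define $\tilde\rho,\tilde\psi$ likewise. Under the uniform measure, $\rho$ and $\tilde\rho$ have mean $1$ and are at most $e^B$, while $\psi$ and $\tilde\psi$ have mean $0$.

We have $|\ln(\rho/\tilde\rho)|\le2\sigma$, and Lemma 1 gives $|H(z)-H(\tilde z)|\le d$. Hence
$$|\rho-\tilde\rho|\le\sigma(\rho+\tilde\rho),\qquad|\tilde\psi|\le2V(\rho+\tilde\rho),$$
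$$|\psi-\tilde\psi|\le\rho(\delta+d)+2V|\rho-\tilde\rho|\le2d(\rho+\tilde\rho).$$

A function bounded in absolute value by $\theta(\rho+\tilde\rho)$ is bounded by $2\theta e^B$ and has variance at most $4\theta^2e^B$. By Bernstein's inequality, its sample mean $\langle\cdot\rangle$ is within $\theta\eta$ of its mean, except with probability $2\exp(-m\eta^2/(11e^B))$.

Apply this to $\rho$, $\tilde\rho$, $\rho-\tilde\rho$, $\tilde\psi$ and $\psi-\tilde\psi$. Then $\langle\rho\rangle,\langle\tilde\rho\rangle\ge1/2$, and the quantity to be bounded is
$$\left|\frac{\langle\psi\rangle}{\langle\rho\rangle}-\frac{\langle\tilde\psi\rangle}{\langle\tilde\rho\rangle}\right|=\left|\frac{\langle\psi-\tilde\psi\rangle}{\langle\rho\rangle}+\frac{\langle\tilde\psi\rangle\langle\tilde\rho-\rho\rangle}{\langle\rho\rangle\langle\tilde\rho\rangle}\right|\le4d\eta+8V\sigma\eta^2\le6d\eta.\qquad\square$$

*Sweeps.* Let $z_0,\dots,z_L$ be the true arrays of states. Let $H_\ell$ collect the heads of layer $\ell$, and let $\Gamma_\ell=K_1\cdots K_\ell$. The protocol stores an approximation $\tilde z_0,\dots,\tilde z_L$, initially zero. Its error is
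$$E=\max_\ell\|\tilde z_\ell-z_\ell\|/\Gamma_\ell,$$
which is initially at most polynomial in $n$. Set
$$m=\lceil e^Bn^{\varepsilon/(4a)}\rceil,\qquad\eta=n^{-\varepsilon/(16a)},\qquad\xi=\frac1{4(L+1)\Gamma n}.$$

A sweep draws $m$ fresh witnesses, shared by all queries and layers. It computes every $H_\ell(\tilde z_{\ell-1})$ to accuracy $\xi$. Starting from $z'_0=z_0$, it then computes

$$z'_\ell=f_\ell\Big(z'_{\ell-1},\ H^*_\ell(z'_{\ell-1})-H^*_\ell(\tilde z_{\ell-1})+H_\ell(\tilde z_{\ell-1})\Big).\tag{10}$$

Finally it stores $z'$, rounded to accuracy $\xi$, as the new $\tilde z$.

*Convergence.* Up to $\xi$, the second argument in (10) differs from $H_\ell(z_{\ell-1})$ by
$$\big[H^*_\ell(z'_{\ell-1})-H^*_\ell(z_{\ell-1})\big]+\big[(H^*_\ell-H_\ell)(z_{\ell-1})-(H^*_\ell-H_\ell)(\tilde z_{\ell-1})\big].$$
Lemma 1 bounds the first bracket for every sample. Lemma 2 bounds the second, since $z$ and $\tilde z$ are fixed before the sample is drawn. Each use of Lemma 2 fails with probability $\exp(-n^{\Omega(1)})$, and there are polynomially many uses. When none fails,
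$$\|z'_\ell-z_\ell\|\le K_\ell\big(\|z'_{\ell-1}-z_{\ell-1}\|+6\eta\|\tilde z_{\ell-1}-z_{\ell-1}\|+\xi\big).$$
Dividing by $\Gamma_\ell$ and summing shows that the new error is at most $6\eta LE+(L+1)\xi$. Since $6\eta L=n^{-\Omega(1)}$, we have $E\le1/(\Gamma n)$ after $O(1+\log\Gamma/\log n)$ sweeps.

*A sweep takes $O(1)$ rounds.* Every communicated number needs only $n^{o(1)}$ bits. The full averages $H_\ell(\tilde z_{\ell-1})$ use stored states alone, so all layers are handled at once. One machine for each $(\ell,q,w)$ forms $e^{s_w}$ and $e^{s_w}\phi_w$, with scores shifted into $[0,B]$. Trees of degree $n^{\varepsilon/4}$ and constant depth distribute the states and add these terms.

Let $U$ be the set of at most $bm$ indices in the sampled witnesses. For each $q$, recursion (10) is closed on the tuples drawn from $U$ and the entries of $q$. One machine receives the sample, the input words at those indices, and the stored states and full averages of those tuples. It then runs all $L$ layers locally and reports the states of $q$. It receives
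$$(bm+a)^a\,WL\,n^{o(1)}\le n^{1-3\varepsilon/4+o(1)}$$
words, which fits its memory. $\square$

### Corollary 2

We may assume $L\lg K\le\lg^2n$, so Theorem 2 applies. On unions of cycles, edge lists and neighbour lists are interconvertible in $O(1)$ rounds. Run polynomially many independent copies of the protocol and take a majority. There are $2^{O(n\log n)}$ inputs, so some fixed choice of samples is correct on all of them. The conjecture then gives $1+L\log K/\log n=\Omega(\log n)$.

For fixed blocks, all sigmoid gates are at least some constant $c_0>0$. The OR join applies $y\mapsto1-e^{-ny}$ to a plain average $y\ge c_0^2$. On that range its Lipschitz constant is $ne^{-nc_0^2}=O(1)$, so the first claim applies.

For the propagator and large $n$, the cap in (3) is active. Thus $G=t_0P$, where $P$ is the row softmax of $\ln\tilde G$. Each entry of $Q=nG$ is a bounded, $O(1)$-Lipschitz function of $\tilde G_{uv}$ and its row average. Also
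$$X=S+SR/n,\qquad R=Q+t_0PR,$$
where the entries of $R$ lie in $[0,C]$ for a constant $C$.

Put $\tau=\sqrt{t_0}$, and choose a constant $\theta>0$ with $\tau+2\theta C\le1$ and $\tau+\theta\le1$. Approximate $\theta R$ by iterating
$$r\leftarrow\theta Q+\tau P(\tau r)$$
from zero, copying all other channels. One iteration is a layer with scores $\ln\tilde G_{uk}$, values $\tau r_{kv}\in[0,\theta C]$ and gain $1$.

With $T$ iterations, the block therefore has total gain $O(1)$, independently of $T$, and error $O(t_0^T)$. Over $L$ blocks the output error is at most $O(1)^Lt_0^T$, which is below a quarter of the margin for some $T=O(L)$. The resulting network has $O(L^2)$ layers and $\log\Gamma=O(L)$. Theorem 2 and the conjecture give $L=\Omega(\log^2n)$. $\square$

### Proposition 1

**Part (i).** A uniform sequence of length $b$ contains $A$ with probability at most $(b/n)^{|A|}$. The weights $p_w$ are at most $e^B$ times uniform, and $e^B\le e^{B|A|}$ for nonempty $A$. The empty case is immediate.

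**Part (ii).** The first layer computes the free energy $\ln\sum_k\tilde G_{uk}$ and from it $\ln G_{uv}$. By (i), it is diffuse as claimed, with gain $2$.

In the second layer, the witnesses of $(u,v)$ are the sequences $(k_1,\dots,k_m)$ with $m\ge0$. The weight of a sequence is $S_{uk_1}G_{k_1k_2}\cdots G_{k_mv}$, and the empty sequence has weight $S_{uv}$. Thus $Z=X_{uv}$ and $\lambda_w\le m+1$.

Let $\rho=e^{B/2}$. Each row of $G$ has sum at most $t_0$ and entries within a factor $\rho$ of one another. Using also $X=S+XG$, we obtain
$$(G^m)_{kv}\le t_0^m\rho/n\quad(m\ge1),\qquad X_{uk}\le\rho X_{uv}.$$
Since $X_{uv}\ge S_{uv}$, a witness has length $m$ with probability at most $\rho^2t_0^m$. The mean of $m+1$ is therefore at most
$$\kappa=\sum_{i\ge0}\min\Big(1,\frac{\rho^2t_0^i}{1-t_0}\Big)=O(1+B).$$

Now let $|A|=r\ge1$. Cut a witness containing $A$ at its first visit to each vertex of $A$. There are $r!$ possible orders. The first segment holds the source factor and $m_0\ge0$ gates. The other segments hold $m_1,\dots,m_r\ge1$ gates, and $m+1\le\prod_{i=0}^r(m_i+1)$.

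Weighted by $m_0+1$, the first segments ending at a given $k$ sum to at most $\kappa X_{uk}\le\kappa\rho X_{uv}$. Each other segment contributes at most
$$\sum_{m\ge1}(m+1)t_0^m\frac\rho n\le\frac\rho{(1-t_0)^2n}.$$
Hence
$$\sum_{w\supseteq A}p_w\lambda_w\le r!\,\kappa\rho\Big(\frac\rho{(1-t_0)^2n}\Big)^r\le\kappa\Big(\frac{re^B}{(1-t_0)^2n}\Big)^r,$$
which gives (2) for $r\le\lg n$.

**Part (iii).** With fixed weights, all scores, values and log-gates are bounded Lipschitz functions of the state, because they read its normalised copy. Triangle attention is an average covered by (i). The OR join applies $y\mapsto1-\exp(-e^y)$ to a free energy covered by (i). The propagator applies that map and $y\mapsto\ln(e^y+10^{-20})$ to the free energy of (ii). Both maps are 1-Lipschitz. Their outputs here are bounded, since $X$ lies between two positive constants. The output gate, residual connection and MLP therefore contribute a constant gain. $\square$

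## References

1. Mohsenvand, M. Attention Is Only as Good as Its Witnesses: When Higher-Order Layers Help, and When They Do Not. Preprint.
2. Hahn, M. Theoretical Limitations of Self-Attention in Neural Sequence Models. Transactions of the Association for Computational Linguistics **8**, 156–171 (2020).
3. Chiang, D. & Cholak, P. Overcoming a Theoretical Limitation of Self-Attention. In Annual Meeting of the Association for Computational Linguistics (2022). arXiv:2202.12172
4. Veličković, P., Perivolaropoulos, C., Barbero, F. & Pascanu, R. Softmax is not Enough (for Sharp Size Generalisation). In International Conference on Machine Learning (2025). arXiv:2410.01104
5. Sanford, C., Hsu, D. & Telgarsky, M. Transformers, Parallel Computation, and Logarithmic Depth. In International Conference on Machine Learning (2024). arXiv:2402.09268
6. Talagrand, M. Are Many Small Sets Explicitly Small? In Symposium on Theory of Computing (2010).
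7. Alweiss, R., Lovett, S., Wu, K. & Zhang, J. Improved Bounds for the Sunflower Lemma. Annals of Mathematics **194**, 795–815 (2021).
8. Merrill, W. & Sabharwal, A. A Little Depth Goes a Long Way: The Expressive Power of Log-Depth Transformers. In Advances in Neural Information Processing Systems (2025). arXiv:2503.03961
9. Mohsenvand, M. Attention at Absolute Zero. Preprint at arXiv:2611.11937 (2026).
10. Di Giovanni, F. et al. How Does Over-Squashing Affect the Power of GNNs? Preprint at arXiv:2306.03589 (2023).
11. Lichter, M., Ponomarenko, I. & Schweitzer, P. Walk Refinement, Walk Logic, and the Iteration Number of the Weisfeiler–Leman Algorithm. In Symposium on Logic in Computer Science (2019).
12. Karchmer, M. & Wigderson, A. Monotone Circuits for Connectivity Require Super-Logarithmic Depth. SIAM Journal on Discrete Mathematics **3**, 255–265 (1990).
13. Furst, M., Saxe, J. B. & Sipser, M. Parity, Circuits, and the Polynomial-Time Hierarchy. Mathematical Systems Theory **17**, 13–27 (1984).
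14. Cai, J.-Y., Fürer, M. & Immerman, N. An Optimal Lower Bound on the Number of Variables for Graph Identification. Combinatorica **12**, 389–410 (1992).
15. Fischer, M. J. & Meyer, A. R. Boolean Matrix Multiplication and Transitive Closure. In Symposium on Switching and Automata Theory, 129–131 (1971).
16. Lions, J.-L., Maday, Y. & Turinici, G. Résolution d'EDP par un schéma en temps « pararéel ». Comptes Rendus de l'Académie des Sciences, Série I **332**, 661–668 (2001).
17. Jiang, S. et al. Layer-Parallel Training for Transformers. Preprint at arXiv:2601.09026 (2026).
18. Johnson, R. & Zhang, T. Accelerating Stochastic Gradient Descent Using Predictive Variance Reduction. In Advances in Neural Information Processing Systems (2013).
19. Czumaj, A. et al. Round Compression for Parallel Matching Algorithms. In Symposium on Theory of Computing (2018).
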